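# Learning Optimal Classification Trees: A Short Proof that the Benders' Cuts Are Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Benders' decomposition of Aghaei, Gómez, and Vayanos for training classification trees on binary data. Their main theorem states that every cut produced by their separation procedure defines a facet of the decision tree polyhedron. Their proof lists eleven families of points built around the incumbent tree. We give a short proof that starts from the empty tree and uses one point per variable, drawn from three families. It covers the full model, in which internal nodes may predict a label, whereas the original argument sets these labels aside. The same reasoning handles balanced trees and determines exactly which source–sink cuts yield facets.

## 1. Introduction

### 1.1 Motivation & Related Work

A classification tree sends each datapoint from the root through a sequence of binary tests until it meets a predicted label. Following Bertsimas and Dunn (2017), mixed-integer programming (MIP) has become a common way to find the most accurate tree of a given depth. Its success depends on the strength of the inequalities used, and the strongest are those that define *facets* of the convex hull of feasible solutions.

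**Flow-Based Formulations.** Aghaei, Gómez, and Vayanos (2020), henceforth AGV, model a correctly classified datapoint as a unit of flow through the tree. They eliminate the flows by the method of Benders (1962) and generate the resulting cuts with a tailored procedure. Their Theorem 1 asserts that all generated cuts are facet-defining. The journal version (Aghaei et al. 2025) develops this result for balanced trees, in which only leaves predict. Alston et al. (2022) give further flow and cut formulations. Tu et al. (2026) reuse the separation procedure in a master problem whose classification variables are binary.

**Polyhedral Results.** Michini and Zhou (2025) study facets for the routings that multivariate trees can realize. Tu and Fan (2026) give an integral extended formulation for trees of bounded depth. Both works concern polyhedra different from the one studied here.

**Discussion & Motivation.** The closest earlier work is the proof in Appendix A of AGV. It derives an explicit formula for the cut, fixes a baseline point containing the incumbent's tests along the datapoint's path, and tabulates eleven families of points. It also restricts attention to trees with no labels at internal nodes and omits those coordinates from its dimension count. As written, it therefore treats the balanced model, while the theorem is stated for the full one. Our comparisons are with this proof. To our recollection, the electronic companion of the journal version follows the same enumeration, and we know of no shorter proof.

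### 1.2 Proposed Approach & Contributions

The empty tree satisfies every generated cut with equality. So does any single test or label that is absent from the cut, even at a node that no datapoint reaches. Only the variables that appear in the cut then require an argument about routing, and one construction serves them all. This leads to the following contributions.

*(a)* We give a short proof of AGV's theorem as stated, including labels at internal nodes. It needs no explicit formula for the cut and no count of points. It applies whether the classification variables are free, nonnegative, or binary.

*(b)* We show that the same proof covers balanced trees.

*(c)* We characterize the source–sink cuts that define facets.

Our technique, identifying all equations that hold on a face, is standard; see Nemhauser and Wolsey (1988, Chapter I.4). So is the use of the origin and unit vectors for feasible sets closed under deletion. Diverting a datapoint from its path and then labeling it correctly, as in our Step 2, is the idea behind AGV's eighth family. Our Step 3 replaces their last three families.

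We recall the model in §2 and prove the theorem in §3. Extensions are stated in §4 and proved in the appendices.

## 2. Decision Tree Formulation

### 2.1 Decisions and the Flow Graph

Each datapoint $i\in\mathcal I$ has features $x^i\in\{0,1\}^{\mathcal F}$ and a class $y^i\in\mathcal K$, where all three index sets are finite and nonempty. We fix a perfect binary tree with root $1$, internal nodes $\mathcal N$, and leaves $\mathcal L$. The children of $n\in\mathcal N$ are $\ell(n)$ and $r(n)$.

The binary variable $b_{nf}$ places a test of feature $f$ at $n\in\mathcal N$. The binary variable $w_{nk}$ places label $k$ at $n\in\mathcal N\cup\mathcal L$. We call both kinds of variable *decisions* and collect them in $u=(b,w)$. We identify $u$ with the set of decisions equal to one, write $u(\mathcal C)=\sum_{v\in\mathcal C}u_v$, and denote unit vectors by $e_v$ and $e_i$. A *partial tree* is a binary vector $u$ with at most one decision per node:

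$$
\sum_{f\in\mathcal F}b_{nf}+\sum_{k\in\mathcal K}w_{nk}\le 1\quad\forall n\in\mathcal N,
\qquad
\sum_{k\in\mathcal K}w_{nk}\le 1\quad\forall n\in\mathcal L. \tag{1}
$$

The *flow graph* has a source $s$, a sink $t$, the arc $(s,1)$, the arcs from each internal node to its children, and an arc $(n,t)$ for every tree node $n$. For datapoint $i$, each decision *opens* at most one arc:

- The test $b_{nf}$ opens $(n,\ell(n))$ if $x^i_f=0$, and $(n,r(n))$ otherwise.
- The label $w_{nk}$ opens $(n,t)$ if $k=y^i$, and nothing otherwise.

The arc $(s,1)$ is always open and has capacity one. The capacity $c^i_a(u)$ of any other arc $a$ is the sum of the decisions that open it. A partial tree *classifies $i$ correctly* if it opens an $s$–$t$ path for $i$.

### 2.2 The Master Problem

Let $\mathcal P$ be the feasible set of the minimum cut linear program. It consists of the pairs $(p,q)$ with $p_s=1$, $p_t=0$, $q\ge0$, and $q_{nm}\ge p_n-p_m$ for every arc $(n,m)$. AGV's set $\mathcal H_\le$ consists of the pairs $(u,g)$ in which $u$ is a partial tree and $g\in\mathbb R^{\mathcal I}$ satisfies

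$$
g^i\le 1,\qquad g^i\le\sum_a c^i_a(u)\,q_a\qquad\forall i\in\mathcal I,\ (p,q)\in\mathcal P. \tag{2}
$$

Every sum in (2) is nonnegative. If $u$ classifies $i$ correctly, the sum is at least one, as we see by adding the inequalities $q_{nm}\ge p_n-p_m$ along the open path. This gives the only feasibility test we need:

> **(F)** If $u$ is a partial tree and $g$ is the indicator vector of some set of datapoints that $u$ classifies correctly, then $(u,g)\in\mathcal H_\le$.

Now fix $i$ and a set $\mathcal S$ of tree nodes containing the root. Let $\mathcal C(\mathcal S)$ be the set of decisions that open, for $i$, an arc leaving $\mathcal S$. Take $p$ to be the indicator of $\mathcal S\cup\{s\}$ and $q$ the indicator of the arcs leaving $\mathcal S$. Then (2) gives the valid inequality

$$
g^i\le u(\mathcal C(\mathcal S)). \tag{3}
$$

## 3. Strength of the Generated Cuts

We restate AGV's separation procedure in this notation. By (1), at most one open arc leaves each node, so the walk in line 2 is uniquely determined.

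> **Algorithm 1 (AGV).** *Input:* a partial tree $\bar u$, a vector $\bar g$, and a datapoint $i$.
>
> 1. If $\bar g^i=0$, return no cut.
> 2. Starting at the root, follow the arcs that $\bar u$ opens for $i$ as far as possible.
> 3. If the walk reaches $t$, return no cut. Otherwise return (3), where $\mathcal S$ is the set of visited nodes.

**Example 1.** Take a tree of depth two with $\ell(n)=2n$ and $r(n)=2n+1$, and a datapoint with $x^i=(0,1)$ and $y^i=k$. Suppose $\bar u$ tests feature 1 at the root and gives node 2 a label other than $k$. Then $\mathcal S=\{1,2\}$, and the cut is

$$
g^i\le w_{1k}+b_{12}+w_{2k}+b_{21}+b_{22}.
$$

**Theorem 1 (AGV).** *Every inequality returned by Algorithm 1 defines a facet of $\operatorname{conv}(\mathcal H_\le)$.*

*Proof.* Write $\mathcal C=\mathcal C(\mathcal S)$, and call a point of $\mathcal H_\le$ *tight* if $g^i=u(\mathcal C)$. All points used below belong to $\mathcal H_\le$ by (F).

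The origin is tight, so any affine equation satisfied by all tight points has the form

$$
\alpha^\top u+\gamma^\top g=0.
$$

We show that it is a multiple of $g^i-u(\mathcal C)=0$. After subtracting such a multiple we may assume $\gamma_i=0$, and we must show that all other coefficients vanish.

**Step 1: decisions $v\notin\mathcal C$.** The point $(e_v,0)$ is tight, so $\alpha_v=0$.

**Step 2: decisions $v\in\mathcal C$.** Let $(n,m)$ be the arc that $v$ opens, so $n\in\mathcal S$ and $m\notin\mathcal S$. Let $u$ consist of the tests of $\bar u$ at the proper ancestors of $n$, the decision $v$, and, if $m\ne t$, the label $y^i$ at $m$. These decisions sit at distinct nodes and open an $s$–$t$ path for $i$. Only $v$ lies in $\mathcal C$, because the ancestors' tests open arcs inside $\mathcal S$ and $m$ is outside $\mathcal S$. Thus $(u,e_i)$ is tight, and Step 1 gives $\alpha_v=0$.

**Step 3: datapoints $j\ne i$.** Let $u$ consist of the label $y^j$ at the root. It correctly classifies all datapoints of class $y^j$. Moreover, $u(\mathcal C)$ equals one if $y^i=y^j$ and zero otherwise. Thus $(u,\,e_j+u(\mathcal C)e_i)$ is tight. Since $\alpha=0$, we get $\gamma_j=0$.

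The tight points therefore affinely span the hyperplane $g^i=u(\mathcal C)$. Labeling only the root, with $y^i$, and setting $g=0$ gives a feasible point off this hyperplane. Hence $\operatorname{conv}(\mathcal H_\le)$ is full-dimensional and (3) defines a facet. ∎

**Example 2 (Example 1 Continued).** For the five decisions in the cut, Step 2 builds the partial trees

$$
\{w_{1k}\},\quad \{b_{12},w_{3k}\},\quad \{b_{11},w_{2k}\},\quad \{b_{11},b_{21},w_{4k}\},\quad \{b_{11},b_{22},w_{5k}\}.
$$

Each classifies $i$ correctly and contains exactly one decision from the cut.

All points in the proof are binary, so the theorem also holds if we require $g\ge0$ or $g\in\{0,1\}^{\mathcal I}$. When $g$ has no lower bound, as in (2), Step 3 can be shortened to the observation that $(0,-e_j)$ is tight.

## 4. Extensions

### 4.1 Balanced Trees

Let $\mathcal H^{\rm bal}_\le$ be obtained from $\mathcal H_\le$ by fixing $w_{nk}=0$ for all $n\in\mathcal N$ and $k\in\mathcal K$, and deleting these coordinates. In the balanced master problem, an incumbent has a test at every internal node.

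**Proposition 1.** *If $\bar u$ has a test at every internal node, then every inequality returned by Algorithm 1, with the internal labels deleted, defines a facet of $\operatorname{conv}(\mathcal H^{\rm bal}_\le)$.*

The proof, in Appendix A, moves the labels used in Steps 2 and 3 down to the leaves.

### 4.2 Arbitrary Cuts

In the proof of Theorem 1, the incumbent serves only to lead datapoint $i$ to the nodes of $\mathcal S$. Call a node *accessible* if its path from the root lies in $\mathcal S$ and each arc of that path is opened for $i$ by some decision.

**Proposition 2.** *Let $\mathcal S$ be any set of tree nodes containing the root. Inequality (3) defines a facet of $\operatorname{conv}(\mathcal H_\le)$ if and only if every node of $\mathcal S$ is accessible. An $s$–$t$ cut containing the arc $(s,1)$ never yields a facet.*

The proof is in Appendix B. If $x^i$ contains both a zero and a one, every arc of the tree is opened by some test. In that case, (3) defines a facet exactly when $\mathcal S$ is connected. This locates the weakness of the dominated cut in AGV's Example 1: that instance has a single feature, so one leaf is inaccessible.

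## Appendix A. Proof of Proposition 1

Since $\bar u$ has a test at every internal node, $\mathcal S$ is a path from the root to a leaf $n^*$. We follow the proof of Theorem 1, with the opening reduction and Step 1 unchanged.

In Step 2, if $m\ne t$, replace the label at $m$ as follows. Place an arbitrary test at each internal node of the subtree rooted at $m$, and the label $y^i$ at each of its leaves. Datapoint $i$ is again correctly classified. This subtree avoids $\mathcal S$, because $m\notin\mathcal S$ and $\mathcal S$ contains all ancestors of its nodes. So $v$ is still the only decision of $u$ in $\mathcal C$, and $\alpha_v=0$.

In Step 3, let $u$ consist of all tests of $\bar u$ and the label $y^j$ at every leaf. It correctly classifies all datapoints of class $y^j$. No test of $\bar u$ opens an arc leaving $\mathcal S$, and $n^*$ is the only leaf in $\mathcal S$. Thus $u(\mathcal C)$ again equals one if $y^i=y^j$ and zero otherwise, and $\gamma_j=0$ follows as before.

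Finally, labeling only $n^*$, with $y^i$, and setting $g=0$ gives a feasible point that is not tight. ∎

## Appendix B. Proof of Proposition 2

**Sufficiency.** Suppose every node of $\mathcal S$ is accessible. In Step 2, replace the tests of $\bar u$ by one test for each arc of the path from the root to $n$, chosen to open that arc. The rest of the proof of Theorem 1 applies verbatim. In particular, the case $\mathcal S=\{1\}$ shows that $\operatorname{conv}(\mathcal H_\le)$ is full-dimensional.

**Necessity.** Let $\mathcal S'$ be the set of accessible nodes, and suppose $n\in\mathcal S\setminus\mathcal S'$. No decision opens an arc from $\mathcal S'$ to $\mathcal S\setminus\mathcal S'$, since the head of that arc would be accessible. Hence $\mathcal C(\mathcal S')\subseteq\mathcal C(\mathcal S)$, and $w_{ny^i}$ belongs only to the larger set. Every point that is tight for $\mathcal S$ therefore satisfies

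$$
u(\mathcal C(\mathcal S))=g^i\le u(\mathcal C(\mathcal S'))\le u(\mathcal C(\mathcal S))-w_{ny^i}.
$$

The face thus satisfies two independent equations, $g^i=u(\mathcal C(\mathcal S))$ and $w_{ny^i}=0$, so it is not a facet.

**Cuts containing $(s,1)$.** Such a cut has capacity at least one. By (3) and (1), every point that is tight for it satisfies $1\le g^i\le u(\mathcal C(\{1\}))\le1$. The face satisfies the independent equations $g^i=1$ and $u(\mathcal C(\{1\}))=1$, so it is not a facet. ∎
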